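# The Price of Model Selection under Misspecification in Pure Exploration Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In pure exploration, model selection among nested linear classes is known to cost only logarithmic factors. The same is true under misspecification, provided that the approximation error in dimension $d$ may be inflated by $\sqrt d$. We ask whether an algorithm can instead match the best learner that is told the approximation errors. We show that it cannot, and we determine the price. Competing with a learner that is told one error costs logarithmic factors. Competing with a learner that is told the errors at $k\ge2$ of the $D$ dimensions costs a factor $\widetilde\Theta(D^{k-1})$ in samples. If that learner is told all the errors, the price is $D^{\Theta(\log D)}$, and allowing a $C$ times larger suboptimality only lowers it to $D^{\Theta(\log D/\log C)}$. The lower bounds do not require the algorithm to verify its answer, and we give matching algorithms for both fixed confidence and fixed budget.

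## 1 INTRODUCTION

In a pure exploration linear bandit, a learner samples arms with known features in $\mathbb R^D$ in order to find an arm of high expected reward (Soare et al., 2014; Fiez et al., 2019). Zhu, Katz-Samuels and Nowak (2022) introduced model selection into this problem. Their learner faces nested classes $\mathcal H_1\subseteq\dots\subseteq\mathcal H_D$, where $\mathcal H_d$ uses the first $d$ features. They show that not knowing the right class costs only logarithmic factors, as long as the learner need not certify its answer.

Their Section 6 extends this to misspecified rewards. Let $\gamma_h(d)$ be the uniform distance from the reward function $h$ to $\mathcal H_d$. We call $\gamma_h(d)$ a *misspecification level* and the sequence of all levels the *profile*. Suppose that $\sqrt{d'}\,\gamma_h(d')$ is at most a small multiple of $\varepsilon$ for all $d'\ge d$. Their results then give a $2\varepsilon$-optimal arm after $\widetilde O(d/\varepsilon^2)$ samples, with no knowledge of $d$ or of the profile. A similar inflation by $\sqrt d$ appears in Alieva et al. (2021), Camilleri et al. (2021) and Zhu et al. (2021). The last of these mainly studies a learner that is given bounds on the whole profile.

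The inflation is justified by the lower bounds of Du et al. (2020) and Lattimore et al. (2020). These exhibit arm sets on which even a learner that knows the misspecification level must suffer it. On many other arm sets such a learner does much better; see Maran and Szepesvári (2026) for recent work on sharper guarantees with kernels. This suggests a strengthening of the result of Zhu et al. (2022):

*Can one algorithm match, on every arm set, the best learner that knows the misspecification profile?*

We show that the answer is no, by a quasi-polynomial factor. The strengthening is possible against a learner that knows one level, and it already fails by a polynomial factor against a learner that knows two.

We are not aware of an earlier lower bound for this comparison. Réda et al. (2021) prove that an algorithm which must stop with a certified answer cannot exploit an unknown misspecification level. That obstruction does not apply to unverifiable guarantees (Katz-Samuels and Jamieson, 2020), where adaptation is often cheap, as it is for unknown smoothness (Grill et al., 2015). Classes defined by several approximation errors are called *multi-space* classes by Binev et al. (2017). They show, for fixed measurements in a Hilbert space and known errors, that several spaces can be much more useful than the best single one. Cai and Low (2005) study adaptation across convex classes for estimating a linear functional, where the learner does not choose the measurements.

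### 1.1 Contribution and Outline

- In Section 2 we define the sample complexity of a learner that is told some of the misspecification levels, and the price of competing with it.

- In Section 3 we prove the lower bounds. There are instances on which a learner that knows the profile needs at most $\sqrt D/\varepsilon^2$ samples, while any algorithm that does not know it needs $D^{\Omega(\log D)}/\varepsilon^2$. With $k$ known levels the gap is $\widetilde\Omega(D^{k-1})$. Large gaps remain when the condition of Zhu et al. (2022) fails by only a polylogarithmic factor, when the model is exact in $\mathbb R^D$, and when levels are revealed only at powers of two.

- In Section 4 we give a fixed confidence algorithm that matches these bounds: up to logarithmic factors for each fixed $k$, and up to the constant in the exponent for the whole profile. For $k=1$ it competes with the best learner for the given arm set at a logarithmic price.

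- In Section 5 we obtain the same price, up to logarithmic factors, with a fixed budget.

## 2 PROBLEM SETTING

The learner is given a set $\mathcal X\subset\mathbb R^D$ of $K\ge2$ arms, which serves as both action set and target set. The reward function $h:\mathcal X\to[-1,1]$ is unknown. Pulling $X_t$ yields $R_t=h(X_t)+\xi_t$, with independent noise $\xi_t\sim\mathcal N(0,1)$. Algorithms may be adaptive and randomized. An arm $x$ is $\varepsilon$-optimal if $h(x)\ge\max h-\varepsilon$. Throughout, $\varepsilon\in(0,1/3]$ and $\delta\in(0,1/8]$.

**Definition 1 (Sample complexity of a family).** For a family $\mathcal G$ of reward functions, $N(\mathcal G,\varepsilon,\delta)$ is the smallest integer $T\ge1$ such that some algorithm with $T$ pulls returns an $\varepsilon$-optimal arm with probability at least $1-\delta$ under every $h\in\mathcal G$.

A lower bound on $N(\mathcal G,\varepsilon,\delta)$ also applies to unverifiable fixed confidence algorithms. If such an algorithm recommends good arms from time $T$ onward, we can stop it at time $T$.

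**The Model Selection Problem.** Let $\Theta_d$ be the set of vectors in $\mathbb R^D$ supported on the first $d$ coordinates, and let $\mathcal H_d=\{\langle\theta,\cdot\rangle:\theta\in\Theta_d\}$. For $f\in\mathbb R^{\mathcal X}$ define
$$\gamma_f(d)=\min_{g\in\mathcal H_d}\|f-g\|_\infty .$$
For $f=h$, this is the quantity $\widetilde\gamma(d)$ of Zhu et al. (2022). It is a seminorm in $f$, it is non-increasing in $d$, and it is at most $\|f\|_\infty$.

**Definition 2 (Informed complexity).** For $I\subseteq[D]$, let
$$\mathcal F_I(h)=\{g:\mathcal X\to[-1,1]\ :\ \gamma_g(d)\le\gamma_h(d)\text{ for all }d\in I\}.$$
Suppressing the dependence on $\varepsilon$, set
$$N^\star_I(h)=\max\{N(\mathcal F_I(h),\varepsilon,1/8),\ \varepsilon^{-2}\},\qquad N^\star_k(h)=\min_{|I|\le k}N^\star_I(h).$$

The *informed learner* thus receives the levels at the dimensions in $I$, and it must succeed on every reward function that obeys those bounds. Enlarging $I$ can only decrease $N^\star_I$. The floor $\varepsilon^{-2}$ pays for validation, as in Zhu et al. (2022).

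**Definition 3 (Price).** The price of a benchmark $N^\star$, such as $N_k^\star$ or $N^\star_{[D]}$, with slack $C\ge1$ is
$$\sup_{\mathcal X,\ \varepsilon,\ \mathcal G}\ \frac{N(\mathcal G,C\varepsilon,1/8)}{\log K\cdot\sup_{h\in\mathcal G}N^\star(h)},$$
where $\mathcal X$ ranges over arm sets in $\mathbb R^D$.

The division by $\log K$ discounts the usual union bound over arms.

**Additional Notations.** A design $\lambda$ is a probability distribution on $\mathcal X$, and $\|f\|_\lambda^2=\sum_x\lambda_xf(x)^2$. We write $\mathcal D_2$ for the set of powers of two in $[D]$. Logarithms without a base are natural.

## 3 TOWARDS THE TRUE PRICE OF ADAPTATION

In this section $C\ge1$ and $\varepsilon\le1/(3C)$. Implicit constants may depend on $C$, and on $k$ in Theorem 2, but never on $\varepsilon$ or $\delta$. Our main result concerns the whole profile.

**Theorem 1.** *Let $D\ge(17C)^{64}$. There are an arm set spanning $\mathbb R^D$, with $\log K\le\log^2D$, and a family $\mathcal G$ such that $N^\star_{[D]}(h)\le\sqrt D\,\varepsilon^{-2}$ for every $h\in\mathcal G$, while*
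$$N(\mathcal G,C\varepsilon,\delta)\ \ge\ D^{\frac{\log D}{36\log(17C)}}\ \varepsilon^{-2}\log\frac1{4\delta}.$$

A polynomial price therefore requires a slack that is itself polynomial in $D$. The next result shows how the price accumulates, by almost a factor $D$ for each level after the first.

**Theorem 2.** *Fix $k\ge2$. For all large $D$ there are an arm set spanning $\mathbb R^D$, with $\log K=O(\log D)$, and a family $\mathcal G$ such that $N^\star_k(h)=O(\varepsilon^{-2}D\log D)$ for every $h\in\mathcal G$, while*
$$N(\mathcal G,C\varepsilon,\delta)=\Omega\Big(\frac{D^k}{\log^{k-1}D}\ \varepsilon^{-2}\log\frac1{4\delta}\Big).$$

### 3.1 The Hard Instance

As in Du et al. (2020) and Lattimore et al. (2020), we hide one rewarding arm among many nearly orthogonal ones. We then add two ingredients. Each candidate arm is encoded at $k$ precisions, and these encodings enter the hierarchy at dimensions that form an antichain. We also add probe arms, from which the encodings can be reconstructed with little amplification of the misspecification.

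Set $b=\lceil16C\rceil$ and $H=2C\varepsilon$. The construction has the following parameters:

- a number of layers $k\ge2$ and powers of two $M_1,\dots,M_k$;
- a set of labels $\mathcal A\subseteq[M_1]\times\dots\times[M_k]$ that is an antichain in the coordinatewise order;
- a multiplicity $m\ge1$ such that $n=m|\mathcal A|\ge2$.

**Blocks.** Let $q_j=\lceil4b^{2j}\log(2n)\rceil$. For each $j\in[k]$ and $i\in[M_j]$, reserve a block $(j,i)$ of $q_j$ consecutive coordinates of $\mathbb R^D$. The blocks are disjoint and appear in lexicographic order, possibly with gaps between them. Let $e_{j,i,1},\dots,e_{j,i,q_j}$ be the basis vectors of block $(j,i)$, and let $d_{j,i}$ be its last coordinate. Write $d_0=d_{1,M_1}$.

**Needles.** There are $m$ needles for each label in $\mathcal A$. We write $s(x)$ for the label of needle $x$. For each $j$, assign codewords $u^{(j)}_x\in\{\pm1\}^{q_j}$ to the needles so that
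$$|\langle u^{(j)}_x,u^{(j)}_y\rangle|\le b^{-j}q_j\qquad\text{whenever }x\ne y. \tag{1}$$
Such codewords exist (Appendix B.1). The feature vector of a needle is
$$x=\sum_{j=1}^kx^{(j)},\qquad x^{(j)}=\sum_{t=1}^{q_j}u^{(j)}_{x,t}\,e_{j,s_j(x),t}.$$

**Probes and fillers.** Let $W^{(j)}$ be a $\pm1$ Hadamard matrix of order $M_j$. The set $\mathcal P_j$ of probes of layer $j$ consists of
$$p_{j,r,t}=b^{-j}q_j\sum_{i=1}^{M_j}W^{(j)}_{r,i}\,e_{j,i,t},\qquad r\in[M_j],\ t\in[q_j].$$
Each coordinate outside the blocks contributes its basis vector as a filler arm. Probes and fillers together form a basis of $\mathbb R^D$, so $K=n+D$.

**Rewards.** For a needle $x$, let $h_x$ equal $H$ at $x$ and $0$ at every other arm. Let $\mathcal G$ be the family of these $n$ functions.

**Lemma 1.** *Let $x$ be a needle with label $s$, and let $I=\{d_{j,s_j}:j\in[k]\}$. Then:*

1. *$\gamma_{h_x}(d_{j,s_j})\le Hb^{-j}$ for every $j\in[k]$.*
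2. *$N^\star_I(h_x)\le129\,(m+d_0+2b^{2k-2})\,\varepsilon^{-2}\log(16K)$.*
3. *$N(\mathcal G,C\varepsilon,\delta)\ge\dfrac n{8C^2}\,\varepsilon^{-2}\log\dfrac1{4\delta}$.*

The idea behind part 2 is as follows. A needle $y$ with a different label has $s_j(y)>s_j$ for some $j$. In dimension $d_{j,s_j}$, only the first $j-1$ layers of $y$ are visible. Reconstructing them from probes amplifies errors by about $b^{j-1}$, but the misspecification in that dimension is only $Hb^{-j}$. The probes therefore determine the reward of $y$ to within $2H/b$, and the informed learner never has to pull $y$. An uninformed learner does not know which of these reconstructions to trust, and it has to search through the needles.

### 3.2 Failure of Natural Restrictions

One might hope that the price becomes small on better behaved instances. We rule out three such restrictions.

**Nearly Meeting the $\sqrt D$ Condition.** If $\sqrt D\,\gamma_h(D)$ is a small multiple of $\varepsilon$, the guarantee of Zhu et al. (2022) gives $\widetilde O(D/\varepsilon^2)$ samples. This condition cannot be relaxed by more than a polylogarithmic factor, even if we only consider instances that are easy for the informed learner.

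**Proposition 1.** *For all large $D$ there are an arm set spanning $\mathbb R^D$ and a family $\mathcal G$ whose members satisfy $N^\star_{[D]}(h)\le D\varepsilon^{-2}$ and $\sqrt D\,\gamma_h(D)=O(\varepsilon\log^{3/2}D)$, while $N(\mathcal G,C\varepsilon,\delta)\ge D^{\Omega(\log\log D)}\varepsilon^{-2}\log\frac1{4\delta}$.*

**An Exact Model in the Ambient Dimension.** When $\gamma_h(D)=0$, the gap is at most $\widetilde O(D)$, because one can always use the full model. Three levels suffice to attain this gap.

**Proposition 2.** *For infinitely many $D$ there are an arm set forming a basis of $\mathbb R^D$ and a family $\mathcal G\subseteq\mathcal H_D$ whose members satisfy $N^\star_3(h)=O(\varepsilon^{-2}\log^2D)$, while $N(\mathcal G,C\varepsilon,\delta)=\Omega(D\varepsilon^{-2}\log\frac1{4\delta})$.*

Here the informed learner needs only polylogarithmically many samples in units of $\varepsilon^{-2}$. Without the profile, no algorithm improves on the rate obtained by ignoring the features (Even-Dar et al., 2006).

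**Doubling Dimensions.** The gap stays polynomial when the hierarchy is thinned to logarithmically many classes.

**Proposition 3.** *Let $D\ge(17C)^{64}$ be a power of two, and let $c=1/(13\log(17C))$. There are an arm set spanning $\mathbb R^D$, with $\log K=O(\log D)$, and a family $\mathcal G$ whose members satisfy $N^\star_{\mathcal D_2}(h)=O(\varepsilon^{-2}D\log D)$, while $N(\mathcal G,C\varepsilon,\delta)=\Omega\big(\frac{D^{1+c}}{\log D}\varepsilon^{-2}\log\frac1{4\delta}\big)$.*

## 4 FIXED CONFIDENCE SETTING

Fix a slack $C\ge60$, an integer $k\ge1$ and a set of dimensions $\mathcal D\subseteq[D]$. We compete with $N^\star_I(h)$ simultaneously for all $I\subseteq\mathcal D$ with $|I|\le k$.

The main observation is that only levels between $\varepsilon/\sqrt D$ and $3\varepsilon$ need to be told apart. Let $a=C/30$ and define the grid
$$\alpha_j=3\varepsilon a^{1-j}\quad(j\in[L]),\qquad L=1+\lfloor\log_a(3\sqrt D)\rfloor .$$
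A *pattern* is a list $\pi=((j_1,d_1),\dots,(j_r,d_r))$ with $0\le r\le k$, where $j_1<\dots<j_r$ lie in $[L]$ and $d_1<\dots<d_r$ lie in $\mathcal D$. It defines the seminorm
$$|f|_\pi=\max_{i\le r}\gamma_f(d_i)/\alpha_{j_i},$$
which is zero for the empty pattern. Put $\omega=7a\varepsilon$. We call $\pi$ *$B$-feasible* if some design $\lambda$ satisfies
$$\|f\|_\infty\le\omega\big(|f|_\pi+\sqrt B\,\|f\|_\lambda\big)\qquad\text{for all }f\in\mathbb R^{\mathcal X}. \tag{2}$$
Feasibility does not depend on $h$, so checking it takes no samples. The next lemma turns any informed learner, however adaptive, into a feasible pattern.

**Lemma 2.** *Suppose $I\subseteq\mathcal D$, $|I|\le k$ and $B\ge4N^\star_I(h)$. Then some $B$-feasible pattern $\pi$ has $|h|_\pi\le1$.*

By duality (Appendix C.2), inequality (2) yields for every arm $z$ a weight function $w_z$ with
$$\|w_z\|_\lambda\le\omega\sqrt B,\qquad\Big|f(z)-\sum_x\lambda_xw_z(x)f(x)\Big|\le\omega|f|_\pi\quad\text{for all }f. \tag{3}$$
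This passage from a modulus of continuity to a linear estimator is classical (Donoho, 1994). Lattimore et al. (2020) use a quantity related to (2) for one space and noiseless queries. Sampling from the design and applying a robust mean estimator follows Camilleri et al. (2021).

> **Algorithm 1: SELECT$(B,v)$**
>
> 1. Group the $B$-feasible patterns, placing two patterns together if they differ only in their last dimension $d_r$. The empty pattern, if feasible, forms its own group.
> 2. From each group keep the pattern with the largest $d_r$.
> 3. For each kept pattern, take $\lambda$ and $(w_z)$ as in (2) and (3). Draw $v$ batches of $\lceil8B\rceil$ arms independently from $\lambda$ and pull them. Let $\widehat h(z)$ be a median of the $v$ batch averages of $w_z(X_t)R_t$. Take a maximizer of $\widehat h$ as a candidate.
> 4. Return the set of candidates.

Step 2 applies the rule of Zhu et al. (2022), which is to take the largest affordable dimension, to the last entry of the pattern. The number of groups is at most
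$$P=1+\sum_{r=1}^k\binom Lr\binom{|\mathcal D|}{r-1}. \tag{4}$$

**Lemma 3.** *SELECT$(B,v)$ uses at most $P\lceil8B\rceil v$ samples and returns at most $P$ arms. Under the assumptions of Lemma 2, one of these arms is $(C-1)\varepsilon$-optimal with probability at least $1-Ke^{-v/8}$.*

We combine the subroutine with the selection–validation scheme of Zhu et al. (2022).

> **Algorithm 2: Adapting to the Profile (Fixed Confidence)**
>
> Start with an arbitrary recommendation. For $\ell=1,2,\dots$:
>
> 1. Set $B_\ell=4^\ell\varepsilon^{-2}$ and $\delta_\ell=\delta/(2\ell^2)$.
> 2. Run SELECT$(B_\ell,\lceil8\log(2K/\delta_\ell)\rceil)$.
> 3. If there are candidates, pull each one $\lceil8\varepsilon^{-2}\log(4K/\delta_\ell)\rceil$ times and recommend the one with the highest average.

**Theorem 3.** *Let $N^\star=\min\{N^\star_I(h):I\subseteq\mathcal D,\ |I|\le k\}$. With probability at least $1-\delta$, every recommendation of Algorithm 2 after the first $O(P\,N^\star\log(K/\delta))$ samples is $C\varepsilon$-optimal. The implicit constant is universal.*

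Together with Section 3, this determines the price.

**Corollary 1.** *For each fixed slack $C\ge60$, the prices are as follows.*

| Levels given to the informed learner | Benchmark | Price |
|---|---|---|
| One | $N_1^\star$ | $O(\log D)$ |
| A fixed number $k\ge2$ | $N_k^\star$ | $\widetilde\Theta(D^{k-1})$ |
| Those at powers of two ($D$ a power of two) | $N^\star_{\mathcal D_2}$ | $D^{\Theta(1)}$ |
| All | $N^\star_{[D]}$ | $D^{\Theta(\log D)}$ |

*More generally, the last price is $D^{\Theta(\log D/\log C)}$, with universal constants, for $60\le C\le D^{1/64}/17$.*

**What Is Gained with One Level?** Suppose the first $d$ features are the indicators of a partition of the arms, and $\gamma_h(d)\le\varepsilon/4$. Sampling one arm per cell shows that $N_1^\star(h)=\widetilde O(d/\varepsilon^2)$. Algorithm 2 with $k=1$ reaches this rate, at accuracy $O(\varepsilon)$, without knowing $d$. When all gaps are of order $\varepsilon$, the guarantee of Zhu et al. (2022) can use dimension $d$ only if $\gamma_h(d)=O(\varepsilon/\sqrt d)$. Their bound does benefit from large gaps and ours does not, so neither implies the other.

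## 5 FIXED BUDGET SETTING

With a fixed budget we run all relevant values of $B$ and validate once. Let $S=\lceil\log_4(36K\log(16K))\rceil$, so that $S=O(\log K)$.

> **Algorithm 3: Adapting to the Profile (Fixed Budget $2T$)**
>
> 1. **Selection.** For $\ell=1,\dots,S$, set $B_\ell=4^\ell\varepsilon^{-2}$ and $v_\ell=\lfloor T/(SP\lceil8B_\ell\rceil)\rfloor$. If $v_\ell\ge1$, run SELECT$(B_\ell,v_\ell)$.
> 2. **Validation.** Pull each distinct candidate $\lfloor T/(SP)\rfloor$ times and return the one with the highest average. If there are no candidates, return any arm.

**Theorem 4.** *With $N^\star$ as in Theorem 3, the output of Algorithm 3 fails to be $C\varepsilon$-optimal with probability at most*
$$3K\exp\Big(-\frac T{2064\,S\,P\,N^\star}\Big).$$

The lower bounds of Section 3 hold for every $\delta$, so they also limit the error exponent. They show that the factor $P$ here is optimal in the same sense as in Corollary 1.

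## 6 DISCUSSION

Nested hypothesis classes make model selection cheap because the largest affordable class contains all the smaller ones. Under misspecification, what a learner can exploit is the profile, and profiles are only partially ordered. Our construction makes an algorithm pay separately for each member of an antichain of profiles. Our algorithms show that covering the rounded profiles by chains is essentially the best response in the worst case.

Several questions remain open. We have not determined the leading constant in the exponent $\log D/\log C$. The upper bounds need $C\ge60$, whereas the lower bounds hold for all $C\ge1$. Our benchmark depends on the arm set and the profile but not on the gaps, and it would be useful to have a gap-dependent version of Theorem 3, as well as a transductive one. Finally, we have made no attempt to optimize computation.

## A SUPPORTING MATERIALS

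We write $\mathbb P_f$ and $\mathbb E_f$ for probability and expectation under reward function $f$. Let $T_x$ be the number of pulls of arm $x$, and let $\mathrm{kl}$ be the binary relative entropy.

**Lemma 4 (Kaufmann et al., 2016, Lemma 1).** *For any algorithm with a fixed budget, any reward functions $f,g$, and any event $E$ determined by the run,*
$$\mathrm{kl}(\mathbb P_f(E),\mathbb P_g(E))\le\tfrac12\sum_x\mathbb E_f[T_x]\,(f(x)-g(x))^2.$$

**Lemma 5 (Kiefer and Wolfowitz, 1960).** *For every finite $\mathcal X\subset\mathbb R^D$ there is a design $\lambda$ such that $\|g\|_\infty\le\sqrt D\,\|g\|_\lambda$ for all $g\in\mathcal H_D$.*

We also use the following standard facts.

- $\mathrm{kl}(p,q)\ge2(p-q)^2$ and $\mathrm{kl}(p,q)\ge p\log(1/q)-\log2$.
- A centered sub-Gaussian variable with variance proxy $\sigma^2$ exceeds $t$ in absolute value with probability at most $2e^{-t^2/(2\sigma^2)}$. A variable in $[-1,1]$ has variance proxy $1$ after centering.
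- Vectors with equal coordinate sums form an antichain. Hence $[M]^r$ contains an antichain of size at least $M^{r-1}/r$.

## B OMITTED PROOFS FOR SECTION 3

### B.1 Proof of Lemma 1

**Step 1: The codewords exist.** Fix $j$ and draw the $n$ codewords independently and uniformly. A given pair violates (1) with probability at most $2\exp(-b^{-2j}q_j/2)\le2(2n)^{-2}$. There are fewer than $n^2/2$ pairs, so with positive probability no pair does.

**Step 2: The profile of a needle.** Take $\theta=Hx^{(j)}/q_j\in\Theta_{d_{j,s_j}}$. Then $\langle\theta,x\rangle=H$. For another needle $y$, the value $\langle\theta,y\rangle$ is zero if $s_j(y)\ne s_j$, and otherwise has absolute value at most $Hb^{-j}$ by (1). On $\mathcal P_j$ the value is $\pm Hb^{-j}$, and on all remaining arms it is zero. This proves part 1.

**Step 3: Reconstruction from probes.** For a needle $y$, define the signs $\sigma_y(p_{l,r,t})=W^{(l)}_{r,s_l(y)}u^{(l)}_{y,t}$. The columns of $W^{(l)}$ are orthogonal, so
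$$\sum_rW^{(l)}_{r,i}\,p_{l,r,t}=b^{-l}q_lM_l\,e_{l,i,t}.$$
Since $|\mathcal P_l|=q_lM_l$, it follows that
$$y^{(l)}=\frac{b^l}{|\mathcal P_l|}\sum_{p\in\mathcal P_l}\sigma_y(p)\,p. \tag{5}$$

Now let $g\in\mathcal F_I(h_x)$ be arbitrary, and set
$$\mu_l(y)=\frac1{|\mathcal P_l|}\sum_{p\in\mathcal P_l}\sigma_y(p)g(p).$$
Suppose $s(y)\ne s$. Because $\mathcal A$ is an antichain, we can fix an index $j=j(y)$, depending only on the two labels, with $s_j(y)>s_j$. By part 1 and the definition of $\mathcal F_I(h_x)$, some $\theta\in\Theta_{d_{j,s_j}}$ satisfies $\|g-\langle\theta,\cdot\rangle\|_\infty\le Hb^{-j}$.

For $l\ge j$, the vector $y^{(l)}$ is supported beyond coordinate $d_{j,s_j}$. Hence $\langle\theta,y\rangle=\sum_{l<j}\langle\theta,y^{(l)}\rangle$. Substitute (5), and then replace $\langle\theta,\cdot\rangle$ by $g$ at $y$ and at every probe. This gives
$$\Big|g(y)-\sum_{l<j}b^l\mu_l(y)\Big|\le Hb^{-j}\Big(1+\sum_{l=1}^{j-1}b^l\Big)\le\frac{2H}b\le\frac\varepsilon4. \tag{6}$$

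**Step 4: The informed learner.** Let $n_0=\lceil128\varepsilon^{-2}\log(16K)\rceil$. The learner estimates $g$ on three types of arms.

*(a) The $m$ needles with label $s$, and the $d_0$ probes and fillers supported on the first $d_0$ coordinates.* Each is pulled $n_0$ times and estimated by its average. The estimate is unbiased, with variance proxy $1/n_0$.

*(b) All other probes and fillers.* These vanish on the first $d_0\ge d_{1,s_1}$ coordinates. Thus $|g|\le H/b\le\varepsilon/8$ on them, and the learner uses the estimate $0$.

*(c) All other needles.* For each $l\le k-1$, the learner draws $n_l=b^{k-1+l}n_0$ probes independently and uniformly from $\mathcal P_l$ and pulls them. These samples are shared by all needles. Let $\widehat\mu_l(y)$ be the average of $\sigma_y(X_t)R_t$ over the pulls from $\mathcal P_l$. The estimate of $g(y)$ is $\sum_{l<j(y)}b^l\widehat\mu_l(y)$, and its bias is at most $\varepsilon/4$ by (6).

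Each term $\sigma_y(X_t)R_t$ is the sum of a variable in $[-1,1]$ and an independent standard Gaussian. The centered estimate in (c) therefore has variance proxy at most
$$\sum_{l=1}^{k-1}\frac{2b^{2l}}{n_l}=\frac2{n_0}\sum_{l=1}^{k-1}b^{l-k+1}\le\frac4{n_0}.$$

By a union bound, all $K$ estimates are within $\varepsilon/2$ of $g$, except with probability at most $2K\exp(-n_0\varepsilon^2/128)\le1/8$. On that event an arm with the largest estimate is $\varepsilon$-optimal. The number of pulls is at most $(m+d_0+2b^{2k-2})n_0$, and $n_0\le129\varepsilon^{-2}\log(16K)$. This proves part 2.

**Step 5: The uninformed learner.** Consider an algorithm with budget $T$ that returns a $C\varepsilon$-optimal arm $\widehat z$ with probability at least $1-\delta$ on all of $\mathcal G$. Run it on the zero reward function. At most one needle is returned with probability greater than $1/2$. So some needle $y$ satisfies both
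$$\mathbb P_0(\widehat z\ne y)\ge\tfrac12\qquad\text{and}\qquad\mathbb E_0[T_y]\le\frac T{n-1}.$$
Under $h_y$, the only $C\varepsilon$-optimal arm is $y$, so $\mathbb P_{h_y}(\widehat z\ne y)\le\delta$. Lemma 4 gives
$$\frac{TH^2}{2(n-1)}\ge\frac12\log\frac1\delta-\log2=\frac12\log\frac1{4\delta}.$$
Part 3 follows from $n-1\ge n/2$ and $H=2C\varepsilon$. ∎

### B.2 Proof of Theorem 1

**Step 1: Parameters.** Let $k=\lfloor\log D/(8\log b)\rfloor$. Since $b\le17C$ and $D\ge(17C)^{64}\ge2^{256}$, we have
$$k\ge8,\qquad k\ge\frac{\log D}{9\log(17C)},\qquad b^{2k}\le D^{1/4},\qquad\log^2D\le D^{1/16}. \tag{7}$$
Let $M$ be the largest power of two not exceeding $\sqrt D$. Take $M_1=1$, $M_2=\dots=M_k=M$ and $m=1$. Choose $\mathcal A$ with $M^{k-2}/k\le n\le M^{k-1}$.

Then $16K\le32D^{(k-1)/2}\le D^k$, so
$$\log(2n)\le\log(16K)\le\log^2D\le D^{1/16}.$$
In particular $q_j\le5b^{2j}D^{1/16}$. The blocks need at most $M\sum_jq_j\le10D^{13/16}\le D$ coordinates. We place them consecutively, starting at the first coordinate.

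**Step 2: The informed complexity.** We have $d_0=q_1$, so $m+d_0+2b^{2k-2}\le8D^{5/16}$. Part 2 of Lemma 1 gives
$$N^\star_{[D]}(h_x)\le1032\,D^{3/8}\varepsilon^{-2}\le\sqrt D\,\varepsilon^{-2}.$$

**Step 3: The lower bound.** We have $M\ge\sqrt D/2\ge D^{0.4}$ and $8C^2k\le8D^{1/16}\le D^{0.4}$. Since $k\ge8$,
$$\frac n{8C^2}\ge D^{0.4(k-3)}\ge D^{k/4}.$$
Part 3 of Lemma 1 and (7) complete the proof. ∎

### B.3 Proof of Theorem 2

Let $M$ be the largest power of two with $Mk\lceil4b^{2k}\log(2D^{k+1})\rceil\le D$. For large $D$ it exists, and $M=\Omega(D/\log D)$. Take all $M_j=M$, take $m=D$, and choose $\mathcal A$ with $|\mathcal A|\ge M^{k-1}/k$.

Since $n\le D^{k+1}$, the blocks fit in $[D]$ and $\log K=O(\log D)$. Since $d_0\le D$, part 2 of Lemma 1 gives $N_k^\star(h_x)=O(\varepsilon^{-2}D\log D)$. Finally $n=\Omega(D^k/\log^{k-1}D)$, and part 3 gives the lower bound. ∎

### B.4 Proof of Proposition 1

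Let $M$ be the largest power of two not exceeding $\log D$. Let $k$ be the largest integer with $b^{2k}\le D/\log^3D$, so that $k=\Theta(\log D)$. Take $M_1=1$, $M_2=\dots=M_k=M$ and $m=1$, and choose $\mathcal A$ with $n\ge M^{k-2}/k$. Then $\log n$ and $\log K$ are both $\Theta(\log D\log\log D)$.

The blocks need $O(Mb^{2k}\log n)=o(D)$ coordinates, and we place them consecutively from the first coordinate. Part 2 of Lemma 1 gives
$$N^\star_{[D]}(h_x)=O\big((q_1+b^{2k})\,\varepsilon^{-2}\log K\big)=o(D)\,\varepsilon^{-2}.$$
Part 1 and the maximality of $k$ give
$$\gamma_{h_x}(D)\le Hb^{-k}\le Hb\,D^{-1/2}\log^{3/2}D.$$
Part 3 gives the lower bound, since $n=D^{\Omega(\log\log D)}$. ∎

### B.5 Proof of Proposition 2

Let $M\ge2$ be a power of two. Take $k=3$, $(M_1,M_2,M_3)=(1,M,M)$, $m=\log_2M$ and
$$\mathcal A=\{(1,i,M+1-i):i\in[M]\}.$$
Then $n=M\log_2M$ and $q_j=O(\log M)$. Carry out the construction in dimension $D'=q_1+M(q_2+q_3)=O(n)$.

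Now append $n$ further coordinates, one for each needle, equal to $1$ on that needle and $0$ on every other arm. The arms become a basis of $\mathbb R^D$, where $D=D'+n=\Theta(n)$. Every reward function therefore lies in $\mathcal H_D$.

The classes $\mathcal H_d$ with $d\le D'$ are unchanged, so Lemma 1 still applies. Both claims follow, because $m+d_0+2b^4=O(\log D)$ and $K=D$. ∎

### B.6 Proof of Proposition 3

Choose $k$ as in Appendix B.2, so that (7) holds. Take all $M_j=2$ and $m=D$. Coordinate sums on $[2]^k$ take $k+1$ values, so we can choose $\mathcal A$ with $|\mathcal A|\ge2^k/(k+1)$. Since $2n\le2^{k+1}D\le D^2$, we have $\log K=O(\log D)$ and
$$q_j\le10D^{1/4}\log D\le D^{3/4}.$$

For $r=1,\dots,2k$, let the $r$-th block end at coordinate $2^{r-2k}D$. The first endpoint, and every difference between consecutive endpoints, is at least $4^{-k}D\ge D^{3/4}$. So the blocks fit, and every $d_{j,i}$ belongs to $\mathcal D_2$.

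Part 2 of Lemma 1 gives $N^\star_{\mathcal D_2}(h_x)=O(\varepsilon^{-2}D\log D)$. By (7) we have $2^k\ge D^c$, so $n=\Omega(D^{1+c}/\log D)$. Part 3 gives the lower bound. ∎

## C OMITTED PROOFS FOR SECTION 4

### C.1 Proof of Lemma 2

Let $T_0=N(\mathcal F_I(h),\varepsilon,1/8)$ and $\tau=\varepsilon/\sqrt D$. The assumption on $B$ gives $T_0\le B/4$ and $B^{-1/2}\le\varepsilon/2$. The definition of $L$ gives $\alpha_L\le a\tau$.

**Step 1: A design from the informed learner.** Run an algorithm attaining $T_0$ on the zero reward function, and set $\lambda^0_x=\mathbb E_0[T_x]/T_0$. We claim that
$$\text{no }g\in\mathcal F_I(h)\text{ satisfies both }\|g\|_\infty=3\varepsilon\text{ and }\|g\|_{\lambda^0}\le B^{-1/2}. \tag{8}$$

Suppose such a $g$ exists. Some arm has $|g|\le\varepsilon/2$, so $\max g-\min g>2\varepsilon$. Hence no arm is $\varepsilon$-optimal for both $g$ and $-g$. Both functions lie in $\mathcal F_I(h)$. After changing the sign if necessary, the event $E$ that the output is $\varepsilon$-optimal for $g$ has $\mathbb P_0(E)\le1/2$. By Lemma 4,
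$$2(\mathbb P_g(E)-\mathbb P_0(E))^2\le\tfrac12T_0\|g\|_{\lambda^0}^2\le\tfrac18.$$
Thus $\mathbb P_g(E)\le3/4$, which contradicts the success probability $7/8$.

**Step 2: Rounding the profile.** Let $I'=\{d\in I:\gamma_h(d)\le3\varepsilon\}$. For $d\in I'$, let $j(d)$ be the largest $j\in[L]$ with $\alpha_j\ge\gamma_h(d)$. Then $j(d)$ is non-decreasing in $d$, and $\alpha_{j(d)}\le a\max\{\gamma_h(d),\tau\}$.

Pair each value of $j(\cdot)$ with the smallest $d\in I'$ that attains it. These pairs form a pattern $\pi$ with $|h|_\pi\le1$. Since $\gamma_f$ is non-increasing, every $f$ with $|f|_\pi\le1$ satisfies
$$\gamma_f(d)\le a\max\{\gamma_h(d),\tau\}\qquad\text{for all }d\in I'. \tag{9}$$

**Step 3: Feasibility.** By homogeneity, it suffices to find a design $\lambda$ such that $\|f\|_\infty\le7a\varepsilon$ whenever $|f|_\pi\le1$ and $\|f\|_\lambda\le B^{-1/2}$.

Let $J=\{d\in I':\gamma_h(d)<\tau\}$. Given $f$ with $|f|_\pi\le1$, define $g$ as follows. If $J=\emptyset$, put $g=f$. Otherwise use (9) to choose $g\in\mathcal H_{\min J}$ with $\|f-g\|_\infty\le a\tau$. We distinguish two cases, and the distinction does not depend on $f$.

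*Case 1: $J\ne\emptyset$ and $B^{-1/2}\le\tau$.* Take $\lambda$ from Lemma 5. Then $\|g\|_\lambda\le(1+a)\tau$, and so
$$\|f\|_\infty\le a\tau+\sqrt D\,(1+a)\tau\le3a\varepsilon.$$

*Case 2: $J=\emptyset$ or $\tau<B^{-1/2}$.* Take $\lambda=\lambda^0$. Here $\|f-g\|_\infty\le aB^{-1/2}\le a\varepsilon/2$, so $\|g\|_\lambda\le2aB^{-1/2}$.

We also have $\gamma_g(d)\le2a\gamma_h(d)$ for every $d\in I'$. For $d\in J$ the left side is zero. For $d\in I'\setminus J$ it is at most $a\gamma_h(d)+a\tau\le2a\gamma_h(d)$, by (9).

Suppose $\|g\|_\infty>6a\varepsilon$, and let $g'=3\varepsilon g/\|g\|_\infty$. The scaling factor is less than $1/(2a)$. Therefore $\|g'\|_\lambda\le B^{-1/2}$, and $\gamma_{g'}(d)\le\gamma_h(d)$ for $d\in I'$. For $d\in I\setminus I'$ we have $\gamma_{g'}(d)\le3\varepsilon<\gamma_h(d)$. Since $\|g'\|_\infty=3\varepsilon\le1$, the function $g'$ belongs to $\mathcal F_I(h)$, which contradicts (8).

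Hence $\|f\|_\infty\le6a\varepsilon+a\varepsilon/2\le7a\varepsilon$. ∎

### C.2 Proof of Lemma 3

**Step 1: Counting.** A group of patterns of length $r\ge1$ is determined by $(j_1,\dots,j_r)$ and $(d_1,\dots,d_{r-1})$. Including the empty pattern, there are at most $P$ groups. This gives the bounds on the numbers of samples and candidates.

**Step 2: The weights exist.** Fix $z$ and a pair $(\pi,\lambda)$ satisfying (2). On $\mathbb R^{\mathcal X}\times\mathbb R^{\mathcal X}$, consider the seminorm
$$(f_1,f_2)\mapsto\omega|f_1|_\pi+\omega\sqrt B\,\|f_2\|_\lambda .$$
By (2), it dominates the functional $(f,f)\mapsto f(z)$ on the diagonal. The Hahn–Banach theorem then gives linear functionals $\phi_1,\phi_2$ with
$$f(z)=\phi_1(f)+\phi_2(f),\qquad|\phi_1(f)|\le\omega|f|_\pi,\qquad|\phi_2(f)|\le\omega\sqrt B\,\|f\|_\lambda .$$
The representer $w_z$ of $\phi_2$ in $L_2(\lambda)$ satisfies (3).

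**Step 3: A good candidate.** Lemma 2 provides a $B$-feasible pattern under which $h$ has seminorm at most $1$. Increasing the last dimension of a pattern cannot increase its seminorm. So the pattern $\pi$ kept from that group also has $|h|_\pi\le1$.

For this pattern and any arm $z$, (3) shows that $w_z(X_t)R_t$ has mean within $\omega$ of $h(z)$. Its second moment is
$$\sum_x\lambda_xw_z(x)^2(h(x)^2+1)\le2\omega^2B.$$
By Chebyshev's inequality, a batch average is more than $\omega$ from its mean with probability at most $1/4$. If the median is that far, then so are at least half of the batch averages. By Hoeffding's inequality this has probability at most $e^{-v/8}$.

Thus $\|\widehat h-h\|_\infty\le2\omega$ with probability at least $1-Ke^{-v/8}$. On this event the candidate has gap at most $4\omega=28a\varepsilon\le(C-1)\varepsilon$. ∎

### C.3 Proof of Theorem 3

**Step 1: Locating the good iterations.** Pulling every arm $\lceil8\varepsilon^{-2}\log(16K)\rceil$ times finds an $\varepsilon$-optimal arm with probability at least $7/8$. Hence $N^\star\le9K\varepsilon^{-2}\log(16K)$. Let $\ell_\star$ be the smallest $\ell\ge1$ with $B_\ell\ge4N^\star$. Using also $N^\star\ge\varepsilon^{-2}$, and with $S$ as in Section 5, we obtain
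$$\ell_\star\le S,\qquad B_{\ell_\star}\le16N^\star. \tag{10}$$

**Step 2: Error probability.** Let $\ell\ge\ell_\star$. By Lemma 3, some candidate is $(C-1)\varepsilon$-optimal, except with probability $\delta_\ell/2$. There are at most $K$ distinct candidates. All their validation averages are within $\varepsilon/2$ of the true means, except with probability $\delta_\ell/2$. When both events hold, the recommendation is $C\varepsilon$-optimal. A union bound over $\ell$ gives total error probability at most $\sum_\ell\delta_\ell<\delta$.

**Step 3: Sample complexity.** Iteration $\ell$ always uses $O(PB_\ell\log(K\ell/\delta))$ samples. The budgets $B_\ell$ grow geometrically. By (10) and $S=O(\log K)$, the first $\ell_\star$ iterations use $O(PN^\star\log(K/\delta))$ samples in total. ∎

### C.4 Proof of Corollary 1

**Step 1: Upper bounds.** Given $\mathcal G$, run Algorithm 2 with $\delta=1/8$ and stop it at the largest of the times that Theorem 3 gives for $h\in\mathcal G$. This shows that the price is $O(P)$. We bound $P$ using (4).

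- For fixed $k\ge1$ and $\mathcal D=[D]$, we have $P=O(D^{k-1}\log^kD)$.
- For $k=D$ and $\mathcal D=\mathcal D_2$, we have $P\le2^{L+|\mathcal D_2|}\le12D^{3/2}$, because $a\ge2$.
- For $k=D$ and $\mathcal D=[D]$, we have $P\le(D+1)^L$. Moreover $L=O(\log D/\log C)$ for $60\le C\le D$.

**Step 2: Lower bounds.** Take $\delta=1/8$. Theorem 2 gives a price of $\Omega(D^{k-1}/\log^{k+1}D)$, and Proposition 3 gives a price of $\Omega(D^c/\log^3D)$.

For the whole profile, let $\beta=\log D/(36\log(17C))$, which is at least $16/9$ in the stated range of $C$. Theorem 1 and (7) give a price of at least
$$\frac{D^{\beta}\log2}{\sqrt D\,\log^2D}\ge D^{\beta/2}.\qquad∎$$

## D OMITTED PROOFS FOR SECTION 5

### D.1 Proof of Theorem 4

By Lemma 3, selection uses at most $T$ samples and produces at most $SP$ candidates. Validation therefore also uses at most $T$ samples. We may assume $T\ge129\,SPN^\star$, since otherwise the claimed bound exceeds $1$.

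**Step 1: Selection.** By (10), the index $\ell_\star$ is among those tried, and $\lceil8B_{\ell_\star}\rceil\le129N^\star$. So $v_{\ell_\star}\ge1$ and $v_{\ell_\star}\ge T/(258\,SPN^\star)$. By Lemma 3, some candidate is $(C-1)\varepsilon$-optimal, except with probability
$$K\exp\Big(-\frac T{2064\,SPN^\star}\Big).$$

**Step 2: Validation.** Each of the at most $K$ distinct candidates is pulled at least $T/(2SP)$ times. All averages are within $\varepsilon/2$ of the true means, except with probability
$$2K\exp\Big(-\frac{T\varepsilon^2}{16\,SP}\Big)\le2K\exp\Big(-\frac T{16\,SPN^\star}\Big).$$

**Step 3: Total error probability.** If both steps succeed, the output is $C\varepsilon$-optimal. Adding the two failure probabilities gives the stated bound. ∎
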